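# Restricted Singular Values of Dual Quaternion Matrix Triplets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted singular values of a complex triplet $(A,B,C)$ measure the smallest matrices $D$ that lower the rank of $A+BDC$. We solve this problem in the spectral norm for all dual quaternion triplets, where rank counts the infinitesimal singular values as well. The standard part of the $k$-th value is the larger of the $k$-th restricted singular values of two explicit quaternion triplets. We also determine the dual part, which can be $\pm\infty$, and decide exactly when a smallest perturbation exists. If the standard part of $D$ is measured in a Schatten $\alpha$-norm, the same numbers give the optimal value up to the sharp factor $2^{1/\alpha}$. Computing that value is NP-hard for every fixed rational $\alpha\ge1$, even when the perturbation is confined to one submatrix. Two examples illustrate the results.

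## 1. Introduction

Dual quaternions encode a rotation and a translation in one algebraic object, and their matrices are used in robotics and formation control. Qi and Luo [1] established the singular value decomposition of such matrices (DQSVD). Unconstrained low-rank approximation and the spectral norm were then studied in [2, 3].

In many approximation problems only part of the data may be changed. Golub, Hoffman and Stewart [4] kept some columns fixed, and Demmel [5] allowed one submatrix to vary. Zha [6] covered both cases by defining the *restricted singular values*
$$\sigma_k(A,B,C)=\min\{\|D\|:\operatorname{rank}(A+BDC)<k\},\tag{1.1}$$
where $\|\cdot\|$ is the spectral norm. For complex matrices, these numbers are quotients of diagonal entries of the restricted SVD (RSVD). Truncating the RSVD gives a perturbation that is optimal in every unitarily invariant norm; see De Moor and Golub [7]. Entrywise weights, on the other hand, make low-rank approximation NP-hard [8].

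Ling, Ma and Wei [9] recently constructed an RSVD for dual quaternion triplets. Their decomposition retains unreduced infinitesimal blocks, and they do not consider (1.1). It is therefore natural to ask what the restricted singular values of a dual quaternion triplet are, and whether the RSVD displays them. We know of no earlier treatment of this question.

The answer differs from the complex case in three ways.

1. The standard part of $\sigma_k$ can depend on the dual parts of the data. It comes from two quaternion triplets, and in general it is not a diagonal quotient of the RSVD (Theorem 4.2 and Remark 4.2).
2. The minimum in (1.1) may fail to exist, because its standard part is never reached or because its dual part is unbounded below. Theorem 4.2 gives the infimum in every case.
3. One quaternion matrix, a limit of standard parts of feasible perturbations, is optimal within a factor two in all unitarily invariant norms (Theorem 5.1). Exact minimization is NP-hard in every Schatten norm with finite rational exponent, including the Frobenius norm (Theorem 5.2).

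Section 2 fixes notation, and Section 3 restates Zha's characterization for quaternion triplets. Sections 4 and 5 contain the main results. Section 6 gives two examples, and Section 7 concludes.

## 2. Dual quaternions and dual quaternion matrices

Let $\mathbb D$, $\mathbb Q$ and $\mathbb{DQ}$ denote the dual numbers, quaternions and dual quaternions. We write a dual matrix or vector as $M=M_0+M_1\epsilon$, where $\epsilon$ is central and $\epsilon^2=0$. Here $M_0$ is the *standard part* and $M_1$ the *dual part*. Dual numbers are ordered lexicographically.

Subspaces of $\mathbb Q^n$ are right subspaces, and dimensions are taken over $\mathbb Q$. We write $\operatorname{tr}$ for the real part of the trace. We use the spectral theorem, the SVD and the law of inertia for quaternion matrices [10].

**Lemma 2.1** (DQSVD, [1, Theorem 6.1]). *For $M\in\mathbb{DQ}^{m\times n}$ there are unitary dual quaternion matrices $U,V$ such that $U^*MV$ is diagonal, with uniquely determined dual numbers $\sigma_1(M)\ge\sigma_2(M)\ge\dots\ge0$ on its diagonal.*

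Lists of singular values are continued by zeros. The number of nonzero $\sigma_i(M)$ is $\operatorname{rank}M$, while $\operatorname{Arank}M=\operatorname{rank}M_0$. The spectral norm is $\|M\|=\sigma_1(M)$. Its standard part is $\|M_0\|$, and $\|M_1\epsilon\|=\|M_1\|\epsilon$.

**Lemma 2.2.** *Let $M\in\mathbb{DQ}^{m\times n}$.*

(i) *$\dim\{x_0:x\in\mathbb{DQ}^n,\ Mx=0\}=n-\operatorname{rank}M$.*

(ii) *If $\gamma\in\mathbb D$ has positive standard part, then $\|M\|\le\gamma$ if and only if $x^*(\gamma^2I-M^*M)x\ge0$ for all $x\in\mathbb{DQ}^n$.*

*Proof.* By Lemma 2.1 we may take $M$ diagonal. Part (i) holds because a nonzero dual number annihilates only elements with zero standard part. In (ii), the form is a combination of the numbers $\gamma^2-\sigma_i(M)^2$ with nonnegative coefficients. Each of these numbers has the sign of $\gamma-\sigma_i(M)$. ∎

A bounded set of dual numbers need not have an infimum in $\mathbb D$. We therefore allow symbols $t\pm\infty\epsilon$, still ordered lexicographically. The infimum of a nonempty set $\mathcal S$ of nonnegative dual numbers is then $t+\tau\epsilon$, where
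$$t=\inf\{s_0:s\in\mathcal S\},\qquad \tau=\inf\{\tau'\in\mathbb R:t+\tau'\epsilon\in\mathcal S\}.$$
Throughout, $\inf\emptyset=\infty$. Thus $\tau=+\infty$ means that the standard part $t$ is approached but never reached.

## 3. Restricted singular values of a quaternion matrix triplet

Let $\mathcal T=(A,B,C)$ be a quaternion triplet in which $B$ has $p$ columns and $C$ has $q$ rows. For $\Delta\in\mathbb Q^{p\times q}$ put
$$\rho(\Delta)=\operatorname{rank}(A+B\Delta C),\qquad c=\operatorname{rank}\begin{pmatrix}A\\C\end{pmatrix},$$
and define two subspaces of $\mathbb Q^q\oplus\mathbb Q^p$ by
$$E=\{(Cx,y):Ax+By=0\},\qquad G(\Delta)=\{(z,\Delta z):z\in\mathbb Q^q\}.$$
The natural surjections $\ker(A+B\Delta C)\to G(\Delta)\cap E$ and $\ker(A,B)\to E$ both have kernel isomorphic to $\ker A\cap\ker C$. Hence
$$\rho(\Delta)=c-\dim(G(\Delta)\cap E),\qquad \dim E=p+c-\operatorname{rank}(A,B).\tag{3.1}$$

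For $t>0$ let $H_t=\operatorname{diag}(t^2I_q,-I_p)$ and $h_t(u,v)=u^*H_tv$. The words *positive* and *nonnegative*, applied to subspaces, and the symbol $\perp$ refer to this form. Let $\pi_t(E)$ and $\nu_t(E)$ be the largest dimensions of a positive and of a nonnegative subspace of $E$. We use four standard facts.

- **(a)** For subspaces $K,T$, we have $\dim(K\cap T^\perp)=\dim K-\dim T+\dim(T\cap K^\perp)$.
- **(b)** If $S$ is nonnegative, $v\in S$ and $h_t(v,v)=0$, then $S\subset v^\perp$.
- **(c)** If $S\subset E$ is nonnegative, then $\dim S\le\pi_t(E)+\dim(S\cap E^\perp)$.
- **(d)** A subspace is nonnegative if and only if it lies in some $G(\Delta)$ with $\|\Delta\|\le t$.

The first three follow from rank–nullity, the Cauchy–Schwarz inequality and the law of inertia. For (d), a nonnegative subspace is the graph of a partially defined map of norm at most $t$. Extend this map by zero on the orthogonal complement of its domain.

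Take an orthonormal basis matrix $\binom UV$ of $E$ and diagonalize $U^*U=I-V^*V$. This gives a basis $(z_i,y_i)$ of $E$ that is orthogonal for every $h_t$. Order its *slopes* $s_i(E)=\|y_i\|/\|z_i\|\in[0,\infty]$ increasingly. Then $\pi_t(E)$, $\dim(E\cap E^\perp)$ and $\nu_t(E)$ count the slopes that are $<t$, $=t$ and $\le t$, respectively. We also set $s_i(E)=0$ for $i\le0$ and $s_i(E)=\infty$ for $i>\dim E$.

**Lemma 3.1** (cf. [6]). *For $k\ge1$, we have $\sigma_k(\mathcal T)=s_{c-k+1}(E)$, and the minimum is attained when this value is finite. In particular, for $t>0$,*
$$\#\{k:\sigma_k(\mathcal T)\ge t\}=c-\pi_t(E),\qquad \#\{k:\sigma_k(\mathcal T)=t\}=\dim(E\cap E^\perp).$$

*Proof.* By (3.1) and (d), some $\Delta$ with $\|\Delta\|\le t$ has $\rho(\Delta)<k$ exactly when $\nu_t(E)\ge c-k+1$. If $s_{c-k+1}(E)=0$, then $\Delta=0$ works. The two counts follow because at most $\operatorname{rank}C\le c$ slopes are finite. ∎

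## 4. Restricted singular values of a dual quaternion matrix triplet

From now on, $A\in\mathbb{DQ}^{m\times n}$, $B\in\mathbb{DQ}^{m\times p}$ and $C\in\mathbb{DQ}^{q\times n}$. For $k\ge1$ define
$$\sigma_k(A,B,C)=\inf\{\|D\|:D\in\mathbb{DQ}^{p\times q},\ \operatorname{rank}(A+BDC)<k\}.$$

Let the rows of $Y$ be a basis of the left null space of $(A_0,B_0)$. Let the columns of $X$ be a basis of $\ker A_0\cap\ker C_0$. Either matrix may be empty. We associate three quaternion triplets with $(A,B,C)$:
$$\mathcal T_-=\left(\begin{pmatrix}A_0\\YA_1\end{pmatrix},\begin{pmatrix}B_0\\YB_1\end{pmatrix},C_0\right),\qquad \mathcal T_0=(A_0,B_0,C_0),$$
$$\mathcal T_+=\big((A_0,\ A_1X),\ B_0,\ (C_0,\ C_1X)\big).$$
The objects $E,c,\rho$ of Section 3 carry the corresponding subscripts. We also need the module
$$L=\{(Cx,y):x\in\mathbb{DQ}^n,\ y\in\mathbb{DQ}^p,\ Ax+By=0\}.$$
For a dual matrix $D$, let $S_D$ be the space of standard parts of the vectors $(z,Dz)$ that belong to $L$. For a subspace $S$, put
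$$\beta(S)=\dim(S\cap E_+)-\dim(S\cap E_0).$$

**Lemma 4.1.** *We have $E_-=\{v_0:v\in L\}$ and $E_+=\{v\in\mathbb Q^{q+p}:v\epsilon\in L\}$. Moreover,*
$$E_-\subset E_0\subset E_+,\qquad e:=\dim(E_+/E_0)=c_+-c_-.$$
*For every $D$, the space $S_D$ lies in $G(D_0)\cap E_-$, and*
$$\operatorname{rank}(A+BDC)=c_+-\dim S_D-\beta(G(D_0)).\tag{4.1}$$

*Proof.* The equation $Ax+By=0$ reads
$$A_0x_0+B_0y_0=0,\qquad A_1x_0+B_1y_0+A_0x_1+B_0y_1=0.$$
The second equation is solvable for $x_1,y_1$ exactly when $Y(A_1x_0+B_1y_0)=0$. This gives the description of $E_-$.

A solution has $(Cx,y)_0=0$ exactly when $y_0=0$ and $x_0=Xu$ for some $u$. In that case $(Cx,y)=(C_0x_1+C_1Xu,\,y_1)\epsilon$, which gives the description of $E_+$. The inclusions follow from the definitions.

With $d=\operatorname{rank}(YA_1X)$, we have
$$c_-=c_0+d,\qquad \operatorname{rank}(A_0,A_1X,B_0)=\operatorname{rank}(A_0,B_0)+d.$$
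Thus (3.1) gives $e=c_+-c_0-d=c_+-c_-$.

Finally, let $\mathcal N=\{x_0:(A+BDC)x=0\}$. The map $x_0\mapsto(C_0x_0,D_0C_0x_0)$ sends $\mathcal N$ onto $S_D$. Its kernel consists of the vectors $Xu$ for which
$$(A_0+B_0D_0C_0)x_1+(A_1+B_0D_0C_1)Xu=0$$
has a solution $x_1$. This kernel has dimension $n-c_0-\rho_+(D_0)+\rho_0(D_0)$. Lemma 2.2(i) and (3.1) now give (4.1). ∎

In particular, $\beta(S)$ is the dimension of the image of $S\cap E_+$ in $E_+/E_0$. It is therefore monotone in $S$.

Fix $t>0$, write $\pi_\pm=\pi_t(E_\pm)$, and define
$$
\begin{aligned}
u_-&=\dim(E_-\cap E_-^\perp)-\dim(E_-\cap E_0^\perp),\\
u_+&=\dim(E_+\cap E_+^\perp)-\dim(E_0\cap E_+^\perp),\\
\ell(t)&=\max\{c_--\pi_--u_-,\ c_+-\pi_+-u_+\},\\
Z&=E_-\cap E_+^\perp,\qquad \omega(t)=\dim Z.
\end{aligned}
$$
The form $h_t$ vanishes on $Z$, so $Z$ projects injectively into $\mathbb Q^q$. Choose $J=\binom UV$ with columns in $L$ such that $J_0$ is a basis matrix of $Z$ and $U_0^*U_0=I$. Then
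$$V^*V-t^2U^*U=2t\,\Theta\epsilon$$
for a quaternion Hermitian matrix $\Theta$. Denote its eigenvalues by $\tau_1(t)\le\dots\le\tau_{\omega(t)}(t)$.

Any $v\in L$ with $v_0=J_0\xi$ differs from $J\xi$ by an element of $E_+\epsilon$. Since $Z\perp E_+$, for $\gamma=t+\tau\epsilon$ and $H_\gamma=\operatorname{diag}(\gamma^2I,-I)$ we obtain
$$v^*H_\gamma v=2t\,\xi^*(\tau I-\Theta)\xi\,\epsilon.\tag{4.2}$$
This also shows that the numbers $\tau_i(t)$ do not depend on the choice of $J$.

**Theorem 4.1** (Minimal rank in a ball). *For all real $t>0$ and $\tau$,*
$$\min_{\|D\|\le t+\tau\epsilon}\operatorname{rank}(A+BDC)=\ell(t)-\#\{i:\tau_i(t)\le\tau\}.$$

*Proof.* Write $\gamma=t+\tau\epsilon$, $\omega=\omega(t)$ and $\zeta=\#\{i:\tau_i(t)\le\tau\}$. Put
$$\lambda=c_+-\ell(t)=\min\{\pi_++u_+,\ \pi_-+u_-+e\},\qquad R=E_+\cap E_+^\perp.$$
By (4.1), we must show that the maximum of $\dim S_D+\beta(G(D_0))$ over $\|D\|\le\gamma$ is $\lambda+\zeta$. We do this in three steps.

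**Step 1. The upper bound.** Let $\|D\|\le\gamma$ and $S=(G(D_0)\cap E_+)+R$. This subspace is nonnegative and contains $S_D+Z$. Lemma 2.2(ii) and (4.2) give $\dim(S_D\cap Z)\le\zeta$. Hence
$$\dim S_D+\beta(G(D_0))\le\varphi-\omega+\zeta,\qquad \varphi:=\dim(S\cap E_-)+\beta(S).$$
It suffices to show that $\varphi\le\lambda+\omega$.

The space $(R\cap E_0)/Z$ embeds in $(S\cap E_0)/(S\cap E_-)$. By (c),
$$
\begin{aligned}
\varphi&=\dim S-\dim\big((S\cap E_0)/(S\cap E_-)\big)\\
&\le\pi_++\dim R-\dim(R\cap E_0)+\omega=\pi_++u_++\omega.
\end{aligned}
$$

Next let $T=S\cap E_-\cap E_-^\perp$, so that $T\cap E_+^\perp=Z$. Fact (c) gives $\dim(S\cap E_-)\le\pi_-+\dim T$, and (b) gives $S\subset T^\perp$. By (a),
$$\beta(S)\le\beta(T^\perp)=e+\omega-\dim(T\cap E_0^\perp).$$
Since $\dim T-\dim(T\cap E_0^\perp)\le u_-$, we obtain $\varphi\le\pi_-+u_-+e+\omega$.

**Step 2. The standard part of an optimal $D$.** Let $K$ be the sum of a positive subspace of $E_-$ of dimension $\pi_-$ and a complement of $E_-\cap E_0^\perp$ in $E_-\cap E_-^\perp$. Then $K$ is nonnegative and $\dim K=\pi_-+u_-$.

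A vector of $K\cap E_0^\perp$ is orthogonal to $E_-$, so it lies in the chosen complement and is therefore zero. Thus
$$K\cap E_0^\perp=K\cap E_+^\perp=0,\tag{4.3}$$
and (c) gives $\dim K\le\pi_+$.

Put $F=E_+\cap K^\perp$. By (a) and (4.3), the spaces $F$ and $F\cap E_0$ have codimension $\dim K$ in $E_+$ and $E_0$, respectively. Hence $F$ maps onto $E_+/E_0$. It also contains a positive subspace of dimension $\pi_+-\dim K$.

Let $R'$ be a complement of $R\cap E_0$ in $R$. It has dimension $u_+$ and embeds in $E_+/E_0$. Choose a positive subspace $N\subset F$ of dimension
$$b=\min\{\pi_+-\dim K,\ e-u_+\}\ge0.$$
Positivity is an open condition, and $F\to E_+/E_0$ is onto. After a small perturbation of a basis of $N$ within $F$, we may therefore assume that $\beta(R'+N)=u_++b$.

Let $Z'\subset Z$ be the $\zeta$-dimensional subspace corresponding to the eigenvalues $\tau_i(t)\le\tau$. The spaces $Z',K,R',N$ are nonnegative and pairwise orthogonal. By (d), they all lie in one graph $G(\Delta)$ with $\|\Delta\|\le t$.

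**Step 3. The dual part.** By (4.3), $Z'\cap K=0$. Choose a dual matrix $W=(W^a,W^b,W^c)$ whose standard part is a basis matrix of $G(\Delta)$, with $W_0^a$ spanning $Z'$ and $W_0^b$ spanning $K$. By Lemma 4.1, we may take the columns of $W^a$ and $W^b$ in $L$. Write
$$W^*H_\gamma W=\Gamma_0+\Gamma_1\epsilon.$$
Then $\Gamma_0$ is positive semidefinite. By (4.2), so is the block $\Gamma_1^{aa}$.

Replacing $W$ by $W+M\epsilon$ adds $W_0^*H_tM+M^*H_tW_0$ to $\Gamma_1$. The first two block columns remain in $L$ if the columns of $M^a$ and $M^b$ lie in $E_+$. On $E_+$, the map $(W_0^a)^*H_t$ is zero, while $(W_0^b)^*H_t$ is onto by (4.3).

We can therefore choose $M^a$ to cancel $\Gamma_1^{ba}$ and $M^b$ to cancel $\Gamma_1^{bb}$, leaving $\Gamma_1^{aa}$ unchanged. Since $W_0^*H_t$ has full row rank, we can then choose $M^c$ to cancel the last block row and column. After these changes, $\Gamma_1=\operatorname{diag}(\Gamma_1^{aa},0,0)$. Hence $x^*W^*H_\gamma Wx\ge0$ for every dual vector $x$.

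The upper $q\times q$ block of $W$ is invertible, because its standard part is. Thus the columns of $W$ span the graph of a dual matrix $D$ with $D_0=\Delta$. Lemma 2.2(ii) gives $\|D\|\le\gamma$. Since $S_D\supset Z'\oplus K$,
$$\dim S_D+\beta(G(D_0))\ge\zeta+\dim K+u_++b=\zeta+\lambda.\qquad∎$$

We can now determine all restricted singular values.

**Theorem 4.2** (Restricted singular values). *Let $k\ge1$ and*
$$t_k=\max\{\sigma_k(\mathcal T_-),\ \sigma_k(\mathcal T_+)\}.\tag{4.4}$$

(i) *If $t_k=\infty$, no $D$ satisfies $\operatorname{rank}(A+BDC)<k$.*

(ii) *If $0<t_k<\infty$, put $j=\ell(t_k)-k+1$. Then*
$$\sigma_k(A,B,C)=\begin{cases}t_k-\infty\epsilon,&j\le0,\\ t_k+\tau_j(t_k)\epsilon,&1\le j\le\omega(t_k),\\ t_k+\infty\epsilon,&j>\omega(t_k).\end{cases}$$

(iii) *If $t_k=0$, then $k>\operatorname{rank}A_0$ and*
$$\sigma_k(A,B,C)=\sigma_{k-\operatorname{rank}A_0}\big(\hat YA_1\hat X,\ \hat YB_0,\ C_0\hat X\big)\,\epsilon,$$
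*where the columns of $\hat X$ and the rows of $\hat Y$ are bases of the right and left null spaces of $A_0$.*

*In (ii) and (iii), the infimum is attained if and only if its dual part is finite.*

*Proof.* Suppose that $t>0$ is a restricted singular value of neither $\mathcal T_-$ nor $\mathcal T_+$. By Lemma 3.1, $u_-=u_+=\omega(t)=0$, and $\ell(t)<k$ exactly when $t>t_k$. Only finitely many $t$ are excluded. Theorem 4.1 therefore shows that $t_k$ is the infimum of $\|D_0\|$ over all feasible $D$. This proves (i).

In case (ii), Theorem 4.1 shows that a feasible $D$ with $\|D\|\le t_k+\tau\epsilon$ exists exactly when at least $j$ of the numbers $\tau_i(t_k)$ are at most $\tau$. This gives the formula and the statement on attainment.

In case (iii), we have $\operatorname{rank}A_0\le\rho_-(0)<k$. The matrices whose norm has standard part zero are those of the form $D=D_1\epsilon$. For these, Lemma 2.2(i) gives
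$$\operatorname{rank}(A+BDC)=\operatorname{rank}A_0+\operatorname{rank}\big(\hat Y(A_1+B_0D_1C_0)\hat X\big).$$
Now apply Lemma 3.1. ∎

**Remark 4.1.** The space $Z$ lies in $E\cap E^\perp$ for each of $E=E_-,E_0,E_+$. In case (ii), a minimizer can therefore exist only if $t_k$ is a restricted singular value of all three quaternion triplets.

If rank and Arank agree for both $(A,B)$ and $\binom AC$, then every null vector of their standard parts lifts to a dual null vector, by Lemma 2.2(i). Lemma 4.1 then gives $E_-=E_0=E_+$, and the minimum in case (ii) is always attained.

**Remark 4.2.** Taking standard parts in a dual quaternion RSVD [9] with nonsingular transformation matrices gives an RSVD of $\mathcal T_0$. The standard parts of its diagonal quotients are thus restricted singular values of $\mathcal T_0$. Example 6.1 shows that they need not be the numbers (4.4).

## 5. Rank-reducing perturbations in Schatten norms

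For a quaternion matrix and $1\le\alpha<\infty$, let $\|\Delta\|_{S_\alpha}=(\sum_i\sigma_i(\Delta)^\alpha)^{1/\alpha}$. For an integer $r\ge0$ define
$$\mathcal F_r=\{D_0:\operatorname{rank}(A+BDC)\le r\},\qquad d_\alpha=\inf_{\Delta\in\mathcal F_r}\|\Delta\|_{S_\alpha}.$$
For instance, $d_2$ is the standard part of the optimal value in the dual Frobenius norm.

**Lemma 5.1.** *The closure of $\mathcal F_r$ is*
$$\overline{\mathcal F_r}=\{\Delta:\rho_-(\Delta)\le r,\ \rho_+(\Delta)\le r\}.$$

*Proof.* For $S=G(\Delta)$ put $a=\dim(S\cap E_-)$ and $b=\min\{\dim(S\cap E_+)-a,\ e\}$. By (3.1),
$$c_+-a-b=\max\{\rho_-(\Delta),\rho_+(\Delta)\}.$$
If $D_0=\Delta$, then $\dim S_D\le a$ and $\beta(S)\le b$. By (4.1), $\mathcal F_r$ is contained in the stated set, which is closed.

Conversely, let $\Delta$ belong to that set. Choose $a+b$ independent vectors in $S\cap E_+$, the first $a$ of them in $E_-$. Perturb the last $b$ slightly within $E_+$ so that they become independent modulo $E_0$. Add dual parts to the first $a$ so that they belong to $L$.

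Let $\binom UV$ have the resulting columns. Then $U_0$ has full column rank, and
$$D=\Delta+(V-\Delta U)(U^*U)^{-1}U^*$$
satisfies $DU=V$. Hence $\dim S_D\ge a$ and $\beta(G(D_0))\ge b$, so $D_0\in\mathcal F_r$. As the perturbation tends to zero, $D_0\to\Delta$. ∎

The next lemma controls all singular values at once. Its bound on the largest one is a form of Parrott's theorem [11]. Splitting off one extremal pair at a time is an idea familiar from superoptimal approximation [12]. We write $x_+=\max\{x,0\}$.

**Lemma 5.2.** *Let $K_1\subset K_2\subset\mathbb Q^q\oplus\mathbb Q^p$ be subspaces, and let $a_1,a_2$ be integers with $s_{a_j}(K_j)<\infty$. There is a matrix $\Delta$ with $\dim(G(\Delta)\cap K_j)\ge a_j$ for $j=1,2$ such that, for every $\theta>0$,*
$$\#\{i:\sigma_i(\Delta)>\theta\}\le\sum_{j=1}^2\big(a_j-\nu_\theta(K_j)\big)_+.\tag{5.1}$$

*Proof.* We use induction on $q$. Let $t=\max_js_{a_j}(K_j)$. If $t=0$, take $\Delta=0$. This covers the case $q=0$.

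Otherwise choose $i$ with $s_{a_i}(K_i)=t$, and a vector $w=(z,y)$ of slope $t$ from the basis of $K_i$ constructed in Section 3. Then $w\in K_i\subset w^\perp$, with $\perp$ taken for $h_t$. Since the spaces are nested, each $K_j$ contains $w$ or lies in $w^\perp$.

We have
$$w^\perp=w\mathbb Q\oplus\mathcal H,\qquad \mathcal H=\{(z',y'):z^*z'=y^*y'=0\}\cong\mathbb Q^{q-1}\oplus\mathbb Q^{p-1}.$$
Let $\Pi:w^\perp\to\mathcal H$ be the projection along $w$. Let $\iota_j=1$ if $w\in K_j$, and $\iota_j=0$ otherwise. Put
$$K_j'=\Pi(K_j\cap w^\perp),\qquad a_j'=a_j-\iota_j.$$
Then $K_1'\subset K_2'$.

Let $0<\theta\le t$. The vector $w$ is $h_\theta$-orthogonal to $\mathcal H$, and $h_\theta(w,w)\le0$. So if $N\subset K_j$ is $h_\theta$-nonnegative, the same is true of $\Pi(N\cap w^\perp)$.

In this passage, one dimension is lost if $N\not\subset w^\perp$, and one is lost if $w\in N$. The second event forces $\theta=t$, and then (b) excludes the first. Neither event occurs if $\iota_j=0$, or if $j=i$ and $\theta<t$. Consequently,
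$$a_j'-\nu_\theta(K_j')\le a_j-\nu_\theta(K_j).\tag{5.2}$$
For $j=i$ and $\theta<t$, this inequality is strict and its right side is at least one.

At $\theta=t$, the right side of (5.2) is nonpositive. The induction hypothesis therefore applies in $\mathcal H$ and gives $\Delta'$ with $\|\Delta'\|\le t$. Set
$$\Delta=\frac{yz^*}{\|z\|^2}\oplus\Delta'.$$
Its singular values are $t$ and those of $\Delta'$, so (5.1) follows from (5.2). Finally, $G(\Delta)=w\mathbb Q\oplus G(\Delta')$, which gives
$$\dim(G(\Delta)\cap K_j)=\iota_j+\dim(G(\Delta')\cap K_j')\ge a_j.\qquad∎$$

**Theorem 5.1** (A Mirsky-type theorem). *Let $t_k$ be given by (4.4), and assume $t_{r+1}<\infty$, that is, $\mathcal F_r\neq\emptyset$. Every $\Delta\in\overline{\mathcal F_r}$ satisfies $\sigma_i(\Delta)\ge t_{r+i}$ for all $i\ge1$. Moreover, some $\Delta_*\in\overline{\mathcal F_r}$ satisfies*
$$\sigma_{2i-1}(\Delta_*)\le t_{r+i}\qquad\text{for all }i\ge1.$$
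*Hence every unitarily invariant norm of $\Delta_*$ is at most twice the infimum of that norm over $\mathcal F_r$. For $1\le\alpha<\infty$,*
$$\Big(\sum_{k>r}t_k^\alpha\Big)^{1/\alpha}\le d_\alpha\le2^{1/\alpha}\Big(\sum_{k>r}t_k^\alpha\Big)^{1/\alpha},\tag{5.3}$$
*and both constants are sharp for every $\alpha$.*

*Proof.* Delete the first $i-1$ terms from the SVD of $\Delta$. The remaining matrix has norm $\sigma_i(\Delta)$, and by Lemma 5.1 it satisfies $\rho_\pm\le r+i-1$. Thus $\sigma_i(\Delta)\ge t_{r+i}$.

Apply Lemma 5.2 to $E_-\subset E_+$, with the integers $c_--r$ and $c_+-r$. The resulting $\Delta_*$ lies in $\overline{\mathcal F_r}$ by (3.1) and Lemma 5.1. By Lemma 3.1,
$$\big(c_\pm-r-\nu_\theta(E_\pm)\big)_+=\#\{k>r:\sigma_k(\mathcal T_\pm)>\theta\}.$$
For $\theta>t_{r+i}$, the right side of (5.1) is therefore at most $2(i-1)$. Hence $\sigma_{2i-1}(\Delta_*)\le t_{r+i}$.

Splitting the singular values of $\Delta_*$ into those of odd and even index gives the norm bounds. The left inequality in (5.3) is an equality when $B$ and $C$ are identity matrices. Example 6.2 attains the right one. ∎

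We next show that the exact value $d_\alpha$ is hard to compute. Consider a simple graph on $\{1,\dots,n\}$, with $n$ even, $N$ edges and adjacency matrix $(a_{ij})$. Let $\mu$ be the largest number of edges cut by a bisection. Put
$$\delta=n^{-6},\qquad\Lambda=\operatorname{diag}(1,\dots,n),\qquad W=(|i-j|a_{ij}),$$
$$g(P,Q)=\|Q\Lambda-\Lambda P\|_F^2-\delta\operatorname{tr}\big(W(P+Q)\big).$$
All estimates below are for large $n$ and are uniform in the graph.

**Lemma 5.3.** *The minimum of $g$ over pairs of quaternion orthogonal projectors of rank $n/2$ is $-2\delta^2(\mu+O(1/n))$.*

*Proof.* Put $x_{ij}=(p_{ij}+q_{ij})/2$ and $y_{ij}=(q_{ij}-p_{ij})/2$. The $(i,j)$ entry of $Q\Lambda-\Lambda P$ is $(j-i)x_{ij}+(i+j)y_{ij}$. The cross terms from positions $(i,j)$ and $(j,i)$ cancel, so
$$f:=g+2N\delta^2=\sum_{i\ne j}\big||i-j|x_{ij}-\delta a_{ij}\big|^2+\sum_{i,j}(i+j)^2|y_{ij}|^2.$$
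We show that $\min f=2\delta^2(N-\mu+O(1/n))$.

For the upper bound, take an optimal bisection $(\mathcal I,\mathcal I^c)$. Let $T$ have entries $\delta a_{ij}/|i-j|$ for $i\in\mathcal I^c$ and $j\in\mathcal I$, so that $\|T\|_F\le n\delta$. In the corresponding block form, let $P=Q$ project onto the range of $\binom IT$. With $\Gamma=(I+T^*T)^{-1}$,
$$P=\begin{pmatrix}\Gamma&\Gamma T^*\\T\Gamma&T\Gamma T^*\end{pmatrix},\qquad \left\|P-\begin{pmatrix}I&T^*\\T&0\end{pmatrix}\right\|_F\le2n^2\delta^2.$$
Hence $\sqrt f\le\delta\sqrt{2(N-\mu)}+2n^3\delta^2$, as required.

For the lower bound, we may assume $f\le n^2\delta^2$. Then $\|P-Q\|_F\le n\delta$, and the off-diagonal parts of $P$ and $Q$ have Frobenius norm at most $\eta=3n\delta$.

From $P^2=P$ we get $p_{ii}(1-p_{ii})\le\eta^2$. Thus each $p_{ii}$ is within $2\eta^2$ of $0$ or $1$. The same holds for $q_{ii}$, with the same endpoint. Since $\operatorname{tr}P=n/2$, these endpoints define a bisection.

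If $i\ne j$ lie on the same side, the identity
$$(1-p_{ii}-p_{jj})p_{ij}=\sum_{k\ne i,j}p_{ik}p_{kj}$$
gives $|p_{ij}|\le2\eta^2$. Likewise $|q_{ij}|\le2\eta^2$. At least $N-\mu$ edges are uncut, so
$$f\ge2(N-\mu)(\delta-2n\eta^2)^2\ge2(N-\mu)\delta^2-36n^5\delta^3.\qquad∎$$

**Theorem 5.2** (Hardness). *Fix a rational number $\alpha\ge1$. Given an even $n$ and $A\in\mathbb D^{3n\times3n}$ with rational coefficients, let*
$$B=C^*=\begin{pmatrix}I_{2n}\\0\end{pmatrix},\qquad r=3n/2.$$
*It is NP-hard to compute $d_\alpha^\alpha$ with absolute error at most $n^{-50}/4$.*

*Proof.* Maximum cut in simple graphs is NP-hard [13]. Adding sufficiently many isolated vertices reduces it to computing $\mu$, with $n$ even and larger than any prescribed constant. We reduce this problem in three steps. Implied constants may depend on $\alpha$.

**Step 1. The triplet.** Put $\kappa=n^{-19}$, $\varrho=\kappa n^2$, and
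$$\Omega=\frac{\Lambda^2-\delta W}{\alpha},\qquad K=I+\frac{\kappa^2}{2}(\Omega-\Lambda^2),$$
$$M=\begin{pmatrix}\kappa\Lambda&K\\K&0\end{pmatrix},\qquad A=\begin{pmatrix}\kappa\Lambda&K&0\\K&0&I\epsilon\\0&I\epsilon&0\end{pmatrix}.$$
These rational data have polynomial size.

Here $Y=X^*=(0,0,I)$. Hence $\rho_-(\Delta)-n$ is the rank of the first $n$ columns of $M+\Delta$, and $\rho_+(\Delta)-n$ is the rank of its first $n$ rows. By Lemma 5.1, $\Delta\in\overline{\mathcal F_r}$ exactly when
$$(M+\Delta)\begin{pmatrix}U\\0\end{pmatrix}=0,\qquad (V^*,0)(M+\Delta)=0\tag{5.4}$$
for some $U,V\in\mathbb Q^{n\times n/2}$ with orthonormal columns.

**Step 2. A convex problem for fixed $U,V$.** Put $P=UU^*$, $Q=VV^*$, $F=V^*\Lambda U$, and
$$\Sigma=\kappa^2\Lambda^2+K^2=I+\kappa^2\Omega+\tfrac14\kappa^4(\Omega-\Lambda^2)^2.$$
Extend $\binom V0$ and $\binom U0$ to orthonormal bases. In these bases, (5.4) prescribes the first $n/2$ rows and columns of $-\Delta$ and leaves the other entries free. By the polar decomposition, the bases can be chosen so that
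$$-\Delta=\begin{pmatrix}\kappa F&R_2&0\\R_1&*&*\\0&*&*\end{pmatrix},\qquad
\begin{aligned}R_1&=(U^*\Sigma U-\kappa^2F^*F)^{1/2},\\ R_2&=(V^*\Sigma V-\kappa^2FF^*)^{1/2}.\end{aligned}$$
Setting the last block row and column to zero does not increase the norm. After exchanging the first two block rows, it remains to minimize the convex function
$$\psi(\xi)=\left\|\begin{pmatrix}R_1&\kappa\xi\\\kappa F&R_2\end{pmatrix}\right\|_{S_\alpha}^\alpha,\qquad \xi\in\mathbb Q^{n/2\times n/2}.$$

**Step 3. Expansion.** Let $\xi_*=-\frac{\alpha-2}{\alpha}F^*$, and suppose that $\|\xi-\xi_*\|_F\le1$. In the Frobenius norm, $\kappa F$ and $\kappa\xi$ are $O(\varrho)$, and $R_j-I=O(\varrho^2)$. Write the Gram matrix of the last displayed matrix as $I+\Xi$. Then $\|\Xi\|_F=O(\varrho)$, and
$$
\begin{aligned}
\operatorname{tr}\Xi&=\kappa^2\big(\operatorname{tr}(\Omega(P+Q))-\|F\|_F^2+\|\xi\|_F^2\big)+O(\varrho^4),\\
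\operatorname{tr}\Xi^2&=2\kappa^2\|\xi+F^*\|_F^2+O(\varrho^3).
\end{aligned}
$$
Taylor expansion in the eigenvalues of $\Xi$ gives
$$\psi(\xi)=n+\frac\alpha2\operatorname{tr}\Xi+\frac{\alpha(\alpha-2)}8\operatorname{tr}\Xi^2+O(\varrho^3).$$
Since $\|F\|_F=\|Q\Lambda P\|_F$, we have $\alpha\operatorname{tr}(\Omega(P+Q))-2\|F\|_F^2=g(P,Q)$. Completing the square now yields
$$\psi(\xi)=n+\frac{\kappa^2}{2}g(P,Q)+\frac{\alpha^2\kappa^2}{4}\|\xi-\xi_*\|_F^2+O(n^{-51}),$$
uniformly in $U$, $V$ and $\xi$.

As $\kappa^2=n^{-38}$, every value of $\psi$ on the sphere $\|\xi-\xi_*\|_F=1$ exceeds $\psi(\xi_*)$. By convexity, the global minimum lies inside this sphere. It therefore equals $n+\frac12\kappa^2g(P,Q)+O(n^{-51})$.

Minimizing over $U,V$ and applying Lemma 5.3, we obtain
$$d_\alpha^\alpha=n-n^{-50}\big(\mu+O(1/n)\big).$$
For large $n$, an approximation with error at most $n^{-50}/4$ determines the integer $\mu$. ∎

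**Remark 5.1.** The matrices $B,C$ in Theorem 5.2 describe Demmel's problem of perturbing one submatrix. Over $\mathbb R$ and $\mathbb C$, that problem has a closed-form solution [5, 7]. All proofs in this paper also apply with $\mathbb R$ or $\mathbb C$ in place of $\mathbb Q$, so the hardness is already present for dual real matrices.

## 6. Two illustrative examples

**Example 6.1.** For a nonzero quaternion $\mathbf a$, find $\sigma_2(A,B,C)$, where
$$A=\begin{pmatrix}1&\mathbf a\\0&\epsilon\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad C=I_2.$$

**Solution.** Here $Y=(0,1)$ and $X$ is empty. The restricted singular values of $\mathcal T_-$ are $\infty,1,0,\dots$. Those of $\mathcal T_+=\mathcal T_0$ are $\sqrt{1+|\mathbf a|^2},0,\dots$. Thus $t_2=1$, which is not a restricted singular value of the standard triplet.

At $t=1$, the space $E_-$ is spanned by $(1,0,-1)^T$. This vector is orthogonal to itself but not to $E_0$. We find
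$$c_\pm=2,\qquad (\pi_-,u_-)=(0,1),\qquad (\pi_+,u_+)=(1,0).$$
Hence $\ell(1)=1$ and $j=0$, so $\sigma_2(A,B,C)=1-\infty\epsilon$.

Indeed, for every real $\tau$, the matrix $D=(-1-\tau\epsilon,\ 0)$ has norm $1+\tau\epsilon$, and $A+BDC$ annihilates $(1,\ \mathbf a^{-1}\tau\epsilon)^T$.

**Example 6.2.** For nonzero quaternions $\mathbf a,\mathbf b$, find $\sigma_2(A,B,C)$, where
$$A=\begin{pmatrix}0&\mathbf b&0\\\mathbf a&0&\epsilon\\0&\epsilon&0\end{pmatrix},\qquad B=C^*=\begin{pmatrix}I_2\\0\end{pmatrix}.$$

**Solution.** The restricted singular values of $\mathcal T_-$ are $\infty,|\mathbf a|,0,\dots$, and those of $\mathcal T_+$ are $\infty,|\mathbf b|,0,\dots$. So both triplets are needed in (4.4). By Lemma 5.1, $\overline{\mathcal F_1}$ consists of the matrices
$$\Delta_\xi=\begin{pmatrix}0&-\mathbf b\\-\mathbf a&\xi\end{pmatrix},\qquad\xi\in\mathbb Q.$$
For $\xi\ne0$, the choice $D=\Delta_\xi$ gives rank one, and $\|D\|>\max\{|\mathbf a|,|\mathbf b|\}$. If $D_0=\Delta_0$, then $A+BDC$ is infinitesimal and its dual part has rank at least two. Therefore
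$$\sigma_2(A,B,C)=\max\{|\mathbf a|,|\mathbf b|\}+\infty\epsilon.$$

For $\mathbf a=\mathbf b=1$, the two singular values of $\Delta_\xi$ have product one, and both equal one at $\xi=0$. With $r=1$, this gives $d_\alpha=2^{1/\alpha}$ and $\sum_{k>1}t_k^\alpha=1$. The upper bound in (5.3) is thus an equality for every $\alpha$.

## 7. Conclusions

We have determined the restricted singular values of every dual quaternion triplet, including their dual parts and whether they are attained. Up to closure, one rank constraint over the dual quaternions becomes two nested rank constraints over the quaternions. In the spectral norm, the cost of meeting both is the larger of the two separate costs. In a Schatten norm with finite rational exponent, the cost is NP-hard to compute, but the restricted singular values determine it up to the sharp factor $2^{1/\alpha}$. Whether a better factor can be achieved in polynomial time is not settled here.

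## References

[1] L. Qi, Z. Luo, Eigenvalues and singular values of dual quaternion matrices, arXiv:2111.12211.

[2] C. Ling, H. He, L. Qi, Singular values of dual quaternion matrices and their low-rank approximations, *Numer. Funct. Anal. Optim.* 43 (2022) 1423–1458.

[3] C. Ling, H. He, L. Qi, T. Feng, Spectral norm and von Neumann type trace inequality for dual quaternion matrices, *Pac. J. Optim.* 20 (2024) 229–247.

[4] G. H. Golub, A. Hoffman, G. W. Stewart, A generalization of the Eckart–Young–Mirsky matrix approximation theorem, *Linear Algebra Appl.* 88/89 (1987) 317–327.

[5] J. W. Demmel, The smallest perturbation of a submatrix which lowers the rank and constrained total least squares problems, *SIAM J. Numer. Anal.* 24 (1987) 199–206.

[6] H. Zha, The restricted singular value decomposition of matrix triplets, *SIAM J. Matrix Anal. Appl.* 12 (1991) 172–194.

[7] B. L. R. De Moor, G. H. Golub, The restricted singular value decomposition: properties and applications, *SIAM J. Matrix Anal. Appl.* 12 (1991) 401–425.

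[8] N. Gillis, F. Glineur, Low-rank matrix approximation with weights or missing data is NP-hard, *SIAM J. Matrix Anal. Appl.* 32 (2011) 1149–1165.

[9] S. Ling, W. Ma, M. Wei, Generalized singular value decompositions of dual quaternion matrix triplets, arXiv:2511.08885.

[10] L. Rodman, *Topics in Quaternion Linear Algebra*, Princeton University Press, 2014.

[11] S. Parrott, On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem, *J. Funct. Anal.* 30 (1978) 311–328.

[12] N. J. Young, The Nevanlinna–Pick problem for matrix-valued functions, *J. Operator Theory* 15 (1986) 239–265.

[13] M. R. Garey, D. S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, *Theoret. Comput. Sci.* 1 (1976) 237–267.
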